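# Discount spectra of Gibbs-type Indian buffet processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs-type Indian buffet process is built from a Gibbs-type random partition. We ask whether the partition can be recovered from the buffet, and show that in general it cannot. The partitions generating a given buffet are indexed by their discount parameters, and we determine exactly which sets of discounts occur. Such a set is compact, its nonpositive part obeys a divisibility rule, and there is no other restriction. We compute the set for the standard models. For example, the normalized generalized gamma buffet of index $\alpha$ is generated by precisely the discounts in $[\alpha/(1+\alpha),\alpha]$. A moment condition on the partition restores identifiability.

## 1 Introduction

The Indian buffet process (IBP) of Griffiths and Ghahramani (2006) is a prior for data described by overlapping latent features. Its best known extension, the stable IBP (Teh and Görür, 2009; Broderick et al., 2012), has a discount parameter equal to the growth exponent of the number of features. Roy (2014) attached a buffet process to every exchangeable partition. Heaukulani and Roy (2020) studied the buffets attached to the Gibbs-type partitions of Gnedin and Pitman (2006), organizing them by the discount of the partition. In this article we ask to what extent that discount is a property of the buffet.

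### 1.1 Gibbs-type IBPs and structural distributions

An exchangeable partition of $\mathbb N=\{1,2,\dots\}$ is of *Gibbs type with discount* $\alpha<1$ if each partition of $\{1,\dots,n\}$ with block sizes $n_1,\dots,n_k$ has probability $V_{n,k}\prod_j(1-\alpha)_{n_j-1}$. Here $(x)_j$ is the rising factorial, and the nonnegative weights satisfy
$$V_{1,1}=1,\qquad V_{n,k}=(n-\alpha k)V_{n+1,k}+V_{n+1,k+1}. \tag{1.1}$$
The *structural distribution* of the partition is the law of the limiting frequency of the block containing $1$.

Let $\mu$ be a probability measure on $(0,1]$ and let $\gamma>0$. Take the dishes to be the points of a Poisson process with intensity $\gamma p^{-1}\mu(dp)$, and let each customer independently take a dish $p$ with probability $p$. Write $K_n$ for the number of dishes taken by the first $n$ customers. When $\mu$ is the structural distribution of a Gibbs-type partition, this feature allocation is the *Gibbs-type IBP* (Heaukulani and Roy, 2020, §3).

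The number of dishes common to the first $n$ customers has mean $\gamma\int p^{n-1}\mu(dp)$. The law of the buffet therefore carries exactly the information in $(\gamma,\mu)$.

### 1.2 The discount spectrum

Define the *discount spectrum*
$$D(\mu)=\{\alpha<1:\ \mu\text{ is the structural distribution of a Gibbs-type partition with discount }\alpha\}.$$
Each discount corresponds to at most one such partition (Section 2), so $D(\mu)$ lists all the Gibbs-type partitions that generate the buffet. We exclude $\mu=\delta_1$, which comes from the one-block partition and admits every discount.

The original IBP, for which $\mu$ is uniform, comes from a Dirichlet process and so has discount $0$. However,
$$\mathrm{beta}(1,1)=\sum_{m\ge2}\frac1{m(m-1)}\,\mathrm{beta}(2,m-1). \tag{1.2}$$
It therefore also comes from a partition with discount $-1$ and finitely many blocks.

For $a\ge0$ and $d\in\mathbb N$, put
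$$\mathcal A(a,d)=\{-a\}\cup\{-1/n:\ n\in d\mathbb N,\ na<1\}.$$
Call $(a,d)$ *admissible* if $a=0$, or if $a>0$ is rational and $d$ divides its denominator in lowest terms.

**Theorem 1.** *A set $D\subset(-\infty,1)$ equals $D(\mu)$ for some $\mu\ne\delta_1$ if and only if*

1. *$D$ is compact; and*
2. *$D\cap(-\infty,0]$ is empty, a single point, or $\mathcal A(a,d)$ for an admissible pair $(a,d)$.*

*If $D$ is such a set and $\sigma\in(0,1)$ exceeds all of its elements, then $\mu$ can be chosen so that $K_n\sim c\gamma n^\sigma$ almost surely, for a constant $c>0$.*

Thus a buffet may be of Gibbs type for the discounts $1/4$ and $3/4$ and no others, or for exactly the discounts in a Cantor set. The familiar models behave as follows.

**Theorem 2.** *Let $\mu\neq\delta_1$ be the structural distribution of a Gibbs-type partition with discount $\alpha$.*

*(a) For the Pitman–Yor partition with parameters $(\alpha,\theta)$,*
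$$D(\mu)=\{\alpha\}\cup[0,\alpha]\cup\{-1/n<\alpha:\ n\in\mathbb N,\ n(\theta+\alpha)\in\mathbb N\},$$
*where $[0,\alpha]$ is empty if $\alpha<0$.*

*(b) For the normalized generalized gamma partition with positive tilting parameter, $D(\mu)=[\alpha/(1+\alpha),\alpha]$.*

*(c) For the stable Poisson–Kingman partition with fixed total mass, $D(\mu)=\{\alpha\}$.*

*(d) In the mixture representation of Section 2, suppose that $\mathbb E\,m^{1+|\alpha|}$, $\mathbb E\,\theta$ or $\mathbb E\,\tau^{-\alpha}$ is finite, according as $\alpha<0$, $\alpha=0$ or $\alpha>0$. Then $\alpha=\max D(\mu)$. Hence distinct partitions satisfying this condition generate distinct buffets.*

Heaukulani and Roy also give a sequential description, in which a dish with $j$ previous takers is chosen with probability proportional to $j-\alpha$. This agrees with their random measure construction for Pitman–Yor partitions, but not in general. In (1.2), for instance, the true probability for customer $n+1$ is $j/(n+1)$, although $\alpha=-1$. We use the random measure construction throughout.

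### 1.3 Outline and summary of results

The closest earlier results concern uniqueness within a fixed class. Gnedin and Pitman (2006, proof of Lemma 6) observed that, for a given discount, the weights $V_{n,1}$ determine the whole array. Gnedin and Pitman (2005, §7.1) showed that the structural distribution determines a regenerative composition structure.

Coincidences such as (1.2) are implicit in Gnedin (2010, §6), whose partition of discount $-1$ has a structural distribution consisting of an atom at $1$ and a beta density. They rest on binomial expansions of beta densities, which were used to decompose beta processes by Thibaux and Jordan (2007) and Wang and Carin (2012). A related shift identity underlies the nonidentifiability of Dirichlet mixtures (Nguyen and Gupta, 2026). To our knowledge, the set of discounts compatible with one structural distribution has not been studied.

Section 2 turns membership in $D(\mu)$ into a positivity condition. Section 3 proves the necessity in Theorem 1, and proves Theorem 2. Section 4 shows that the positivity condition is locally a Gaussian smoothing with variance $\alpha/(1-\alpha)$. In Section 5, the strict convexity of this variance lets us remove any chosen interval from a spectrum. Doing so at widely separated scales completes the proof of Theorem 1.

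## 2 Structural distributions of Gibbs-type partitions

The probability that $1,\dots,n$ lie in one block is
$$(1-\alpha)_{n-1}V_{n,1}=\int p^{n-1}\mu(dp). \tag{2.1}$$
Given $\mu$ and $\alpha$, equations (1.1) and (2.1) determine an array $V_{n,k}(\alpha)$ whose entries are continuous in $\alpha$. We have $\alpha\in D(\mu)$ exactly when this array is nonnegative. So the partition is unique for each $\alpha$, and $D(\mu)$ is closed in $(-\infty,1)$.

For $0<\alpha<1$, let $S_\alpha$ be the positive stable variable with Laplace transform $e^{-\lambda^\alpha}$. Its density $f_\alpha$ is positive, continuous and unimodal, and is asymptotic to a multiple of $x^{-1-\alpha}$ at infinity. Its negative moments are (Zolotarev, 1986)
$$\mathbb E S_\alpha^{-t}=\frac1{k_\alpha(t)},\qquad k_\alpha(t):=\frac{\Gamma(1+t)}{\Gamma(1+t/\alpha)},\qquad t\ge0. \tag{2.2}$$

By Gnedin and Pitman (2006, Thm. 12), the Gibbs-type partitions with discount $\alpha$ are the mixtures of the following extreme partitions, and the mixing law is unique. Apart from the one-block partition and the partition into singletons, the extremes are:

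1. for $\alpha<0$, the Pitman–Yor partitions with $\theta=m|\alpha|$ and $m\in\{2,3,\dots\}$, with structural distribution $\mathrm{beta}(1-\alpha,(m-1)|\alpha|)$;
2. for $\alpha=0$, the Dirichlet partitions with $\theta>0$, with structural distribution $\mathrm{beta}(1,\theta)$;
3. for $\alpha>0$, the Poisson–Kingman partitions with total mass $\tau>0$, with structural density (Pitman, 2003, §5)
$$\frac{\alpha}{\Gamma(1-\alpha)}\,(p\tau)^{-\alpha}\,\frac{f_\alpha(\tau(1-p))}{f_\alpha(\tau)}.$$

The singleton partition receives no weight, because $\mu$ lives on $(0,1]$. The one-block partition contributes only an atom at $1$. If $D(\mu)$ is nonempty, then on $(0,1)$ we may write
$$\mu(dp)=\psi(1-p)\,\frac{dp}{1-p}.$$
We call $\psi$ the *profile* of $\mu$, and we identify functions that agree almost everywhere.

Let $\mathcal C_\alpha$ be the cone of functions of $u\in(0,1)$ of the form
$$\sum_{j\ge1}b_ju^{j|\alpha|}\quad(\alpha<0),\qquad \int u^\theta\,\pi(d\theta)\quad(\alpha=0),\qquad \Phi_\alpha\pi(u):=\int u\tau f_\alpha(u\tau)\,\pi(d\tau)\quad(\alpha>0),$$
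where $b_j\ge0$ and $\pi$ is a positive measure on $(0,\infty)$. Absorbing normalizing constants into the mixing law gives
$$\alpha\in D(\mu)\iff(1-u)^\alpha\psi(u)\in\mathcal C_\alpha. \tag{2.3}$$
By Fatou's lemma, a nonzero member of any of these cones has positive lower limit as $u\to1$. Consequently,
$$\text{if }(1-u)^\sigma\psi(u)\text{ is bounded near }1,\text{ then }D(\mu)\subset(-\infty,\sigma]. \tag{2.4}$$

By a *series* we mean a sum $F(u)=\sum_tc_tu^t$, absolutely convergent on $(0,1)$, with positive real exponents and only finitely many of them in each bounded interval. Its coefficients are unique. For $0<\alpha<1$, put
$$T_\alpha F(r)=\sum_tc_t\,k_\alpha(t)\,r^t,\qquad r>0.$$
This converges because $k_\alpha$ decays faster than any exponential.

**Lemma 3.** *A series $F$ lies in $\mathcal C_\alpha$ if and only if:*

- *for $\alpha<0$, its coefficients are nonnegative and its exponents lie in $|\alpha|\mathbb N$;*
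- *for $\alpha=0$, its coefficients are nonnegative;*
- *for $\alpha>0$, $T_\alpha F\ge0$ on $(0,\infty)$.*

*Proof.* The first two cases follow from the uniqueness of Laplace transforms. For the third, (2.2) and Fubini's theorem give
$$F(u)=\int_0^\infty u\tau f_\alpha(u\tau)\,T_\alpha F(1/\tau)\,\frac{d\tau}\tau,$$
which proves sufficiency.

For necessity, note that $\Phi_\alpha$ is injective on the positive measures $\pi$ with $\int_0^1(1-u)^{-\alpha}\Phi_\alpha\pi(u)\,du/u<\infty$. Indeed, after normalization the structural distribution determines the partition, and the partition determines its mixing law.

If $F\in\mathcal C_\alpha$, rescaling gives $F(u/2)=\Phi_\alpha\pi(u)$ with $\pi\ge0$. Let $\pi_\pm$ be the positive and negative parts of $T_\alpha F(1/(2\tau))\,d\tau/\tau$. Then $\Phi_\alpha\pi_+=\Phi_\alpha(\pi_-+\pi)$. This function is at most $\sum|c_t|(u/2)^t$, so the integrability condition holds. Hence $\pi_+=\pi_-+\pi$, which forces $\pi_-=0$. ∎

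## 3 Constraints on the spectrum

### 3.1 Arithmetic structure when $\alpha\le0$

Suppose that $\psi$ is a nonzero series, as it must be if $D(\mu)$ has a negative element. Let $t_0$ be its least exponent, and let $\mathbb G$ be the additive group generated by $1$ and its exponents. Multiplying $\psi$ by a power of $1-u$ changes neither $t_0$ nor $\mathbb G$.

The set of $b\ge0$ for which $(1-u)^{-b}\psi$ has nonnegative coefficients is closed. It is also closed under increasing $b$, because negative powers of $1-u$ have positive coefficients. If nonempty, it is therefore a half-line $[a,\infty)$, and we call $a$ the *threshold*. Then
$$\begin{aligned}
&0\in D(\mu)\iff a=0;\\
&-b\notin D(\mu)\quad\text{for }0\le b<a;\\
&\text{for }b>a:\quad -b\in D(\mu)\iff b=1/n\text{ for some }n\in\mathbb N\text{ with }\mathbb G\subset n^{-1}\mathbb Z.
\end{aligned} \tag{3.1}$$
The first two lines follow from Lemma 3. For the third, $(1-u)^{-b}\psi=(1-u)^{a-b}\cdot(1-u)^{-a}\psi$ has nonnegative coefficients, and those at $t_0$ and $t_0+1$ are positive. Its exponents thus lie in $b\mathbb N$ exactly when $1\in b\mathbb Z$ and $\mathbb G\subset b\mathbb Z$.

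Now suppose that $D_-=D(\mu)\cap(-\infty,0]$ has at least two points. One of them is below $-a$, so $\mathbb G=d^{-1}\mathbb Z$ for some $d\in\mathbb N$, and
$$D_-\setminus\{-a\}=\{-1/n:\ n\in d\mathbb N,\ na<1\}.$$
There are three cases.

- If $a=0$, then $D_-=\mathcal A(0,d)$.
- If $a>0$ and $-a\in D_-$, then $t_0\in a\mathbb N\cap d^{-1}\mathbb Z$, so $a$ is rational. Since $\mathbb G\subset a\mathbb Z+\mathbb Z$, the integer $d$ divides its denominator, and $D_-=\mathcal A(a,d)$.
- If $a>0$ and $-a\notin D_-$, then $D_-=\mathcal A(1/n,d)$, where $n$ is the largest multiple of $d$ with $na<1$.

This proves condition 2 of Theorem 1.

### 3.2 Compactness

The spectrum is closed in $(-\infty,1)$, and it is bounded below by Section 3.1. Suppose that it contains a sequence $\alpha_i\to1$. Along a subsequence, the corresponding partitions converge in law to an exchangeable partition. By (2.1), the limit has structural distribution $\mu$.

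Under discount $\alpha$, the probability of $\{\{1,2\},\{3,4\}\}$ is $(1-\alpha)/(2-\alpha)$ times that of $\{\{1,2,3\},\{4\}\}$, so it vanishes in the limit. By Kingman's (1978) paintbox representation, the limit has at most one block of positive frequency. Since $\mu(\{0\})=0$, every integer lies in a block of positive frequency. Thus $\mu=\delta_1$, a contradiction. This proves condition 1.

### 3.3 Special cases

We now prove Theorem 2, beginning with (d). By (2.4), it suffices to bound $(1-u)^\alpha\psi(u)$ near $1$.

- For $\alpha<0$, the normalizing constant of the $m$th extreme density is $O(m^{1+|\alpha|})$.
- For $\alpha=0$, we have $\psi(u)=\mathbb E[\theta u^\theta]$.
- For $\alpha>0$, the properties of $f_\alpha$ listed above show that $f_\alpha(u\tau)/f_\alpha(\tau)$ is bounded over $\tau>0$ and $u\in[1/2,1]$.

In each case the stated moment gives the bound. The partitions in (a)–(c) satisfy this moment condition, so their spectra have maximum $\alpha$.

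In (a), the profile is proportional to $u^{\theta+\alpha}(1-u)^{-\alpha}$. For $\beta\le\alpha$ the series $(1-u)^\beta\psi$ has nonnegative coefficients. The threshold is $\max(0,-\alpha)$, and $\mathbb G=\mathbb Z+(\theta+\alpha)\mathbb Z$. Lemma 3 and (3.1) give the result.

In (b), $\tau$ has density proportional to $e^{-\zeta\tau}f_\alpha(\tau)$ for some $\zeta>0$. The profile is proportional to $(1-u)^{-\alpha}F(u)$, where $F=\Phi_\alpha(\tau^{-\alpha-1}e^{-\zeta\tau}d\tau)$. Regard $F$ as a function on $(0,\infty)$, and write $\mathcal MF(w)=\int_0^\infty F(u)u^{-w-1}du$. By (2.2),
$$\mathcal M\Phi_\beta\pi(w)=\frac1{k_\beta(w)}\int\tau^w\pi(d\tau),\qquad \mathcal MF(w)=\frac{\zeta^{\alpha-w}\Gamma(w-\alpha)}{k_\alpha(w)}. \tag{3.2}$$

Call a function a *moment function* if it is finite and equal to $\int\tau^w\pi(d\tau)$ for all large $w$, for some $\pi\ge0$. Products of moment functions are moment functions. Put $\beta_0=\alpha/(1+\alpha)$ and let $\beta\in[\beta_0,\alpha]$. With $B$ the beta integral and $S_1=1$, each of the following is a moment function:
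$$k_{\beta_0}(w)\,\mathcal MF(w)=\frac{\zeta^{\alpha-w}}{\Gamma(\alpha)}\,B\Big(w-\alpha,\,1+\frac w\alpha\Big)\,B\Big(1-\alpha+\frac w{\beta_0},\,\alpha\Big),$$
$$\frac{k_\beta(w)}{k_{\beta_0}(w)}=\mathbb E S_{\beta_0/\beta}^{-w/\beta},\qquad \frac{k_\beta(w)}{k_\beta(w-1)}=\frac{\beta}{\Gamma(1/\beta-1)}\,B\Big(1+\frac{w-1}\beta,\,\frac1\beta-1\Big).$$
By induction, $k_\beta(w)\mathcal MF(w-j)$ is a moment function for every integer $j\ge0$. Equation (3.2) and the uniqueness of Mellin transforms give $u^jF\in\mathcal C_\beta$. Expanding $(1-u)^{\beta-\alpha}$ shows that $\beta\in D(\mu)$.

It remains to prove the lower bounds in (b) and (c). Let $I(w)=\int_0^{1/2}\psi(u)u^{-w-1}du$. By (3.2) and Stirling's formula,
$$\limsup_{w\to\infty}\frac{\log I(w)}{w\log w}\le\begin{cases}1/\alpha&\text{in (b)},\\ 1/\alpha-1&\text{in (c)}.\end{cases} \tag{3.3}$$
If $D(\mu)$ contained some $\beta\le0$, then $\psi(u)\ge cu^t$ on $(0,1/2)$ for some $c,t>0$, and $I(w)$ would be infinite for large $w$.

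If $\beta\in D(\mu)$ is positive, then $\psi\ge\Phi_\beta\pi$, where $\pi$ charges some interval $[\tau_0,\tau_1]$ with $\tau_0>0$. Hence
$$I(w)\ge c\,\tau_0^w\,\mathbb E[S_\beta^{-w};\,S_\beta<\tau_0/2]\ge c\,\big(\tau_0^w/k_\beta(w)-2^w\big).$$
The left side of (3.3) is then at least $1/\beta-1$. This gives $\beta\ge\beta_0$ in (b) and $\beta\ge\alpha$ in (c), and Theorem 2 is proved.

## 4 A Gaussian approximation when $\alpha\in(0,1)$

All estimates in this section are uniform for $\alpha$ in a compact subset of $(0,1)$. Put $\kappa=\alpha/(1-\alpha)$ and $\ell=\log k_\alpha$. The trigamma series gives
$$\ell''(t)=\sum_{j\ge1}(t+j)^{-2}-\sum_{j\ge1}(t+\alpha j)^{-2}<0,\qquad t\ge0.$$
Thus $\ell''(t)=-1/(\kappa t)+O(t^{-2})$ as $t\to\infty$, and $|\ell^{(m)}(t)|\le C_m(1+t)^{1-m}$ for $m\ge2$.

For $\Lambda\ge1$, define
$$r(\Lambda)=e^{-\ell'(\Lambda)},\qquad q_\Lambda(t)=e^{\ell(t)-\ell(\Lambda)-\ell'(\Lambda)(t-\Lambda)},\qquad \Big\langle\sum_tc_tu^t\Big\rangle_\Lambda=\sum_tc_t\,q_\Lambda(t),$$
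suppressing the dependence on $\alpha$. The function $r$ increases continuously to infinity, and $\langle F\rangle_\Lambda$ is a positive multiple of $T_\alpha F(r(\Lambda))$.

As $\Lambda\to\infty$, Taylor's theorem gives
$$q_\Lambda(\Lambda+y\sqrt\Lambda)\to e^{-y^2/(2\kappa)}\quad\text{locally uniformly in }y. \tag{4.1}$$
Since $q_\Lambda$ is log-concave with maximum $1$, it follows that for every $A>0$ and all large $\Lambda$,
$$q_\Lambda(\Lambda+y\sqrt\Lambda)\le C_Ae^{-A|y|},\qquad y\ge-\sqrt\Lambda. \tag{4.2}$$

Now fix $\sigma\in(0,1)$ and $h\ge1$. For $\alpha\le\sigma$, write $\rho=\sigma-\alpha$. The coefficients $(\rho)_j/j!$ of $(1-z)^{-\rho}$ are nonincreasing in $j$ and are at most $Cj^{\rho-1}$ for $j\ge1$. So (4.2) gives, for fixed $t>0$ and large $\Lambda$,
$$0\le\langle u^t(1-u^h)^{-\rho}\rangle_\Lambda\le C_t\Lambda^{\rho-1/2}. \tag{4.3}$$
If $\rho$ is bounded away from zero, the coefficients are also at least $c(1+j)^{\rho-1}$. Keeping only the exponents in $[\Lambda,\Lambda+\sqrt\Lambda]$, we obtain for all large $s$
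$$\langle u^s(1-u^h)^{-\rho}\rangle_\Lambda\ge c\Lambda^{\rho-1/2},\qquad\Lambda\ge s, \tag{4.4}$$
with $c>0$ independent of $s$.

Prescribing the negative discounts will introduce a power of
$$R(u)=\frac{h(1-u)}{1-u^h},\qquad R(1)=1,\qquad 1\le R\le h\ \text{ on }[0,1].$$
The next lemma lets us replace that factor by a constant.

**Lemma 4.** *Fix $a\ge0$ and a compact set $J\subset(0,\sigma]$. For $\alpha\in J$ and $\lambda\in(0,1]$, let*
$$X(u)=\big[R(\lambda u)^{a+\alpha}-R(\lambda)^{a+\alpha}\big]\,(1-\lambda^hu^h)^{-\rho}.$$
*There are constants $C,\Lambda_0$, depending only on $a,h,\sigma,J$, such that*
$$|\langle u^tX\rangle_\Lambda|\le C\Lambda^{(\rho-1)/2}\qquad\text{for all }t\ge1\text{ and }\Lambda\ge\Lambda_0.$$

*Proof.* Let $\chi$ be smooth, zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Put
$$g(y)=\chi(v)\,q_\Lambda(v)\,e^{v/\Lambda},\qquad v=\Lambda+y\sqrt\Lambda.$$
For $v\ge\Lambda/2$, the first $y$-derivative of $\log q_\Lambda(v)$ is $O(|y|)$ and the higher ones are $O(1)$. For $0\le v\le\Lambda/2$, these derivatives and those of $\chi(v)$ are bounded by powers of $\Lambda$, and $\Lambda\le4y^2$. By (4.2), each derivative of $g$ is bounded in $L^1$, uniformly in $\Lambda$. Therefore $|\hat g(\omega)|\le C_m(1+|\omega|)^{-m}$ for every $m$.

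Write $x=1/\Lambda-i\omega/\sqrt\Lambda$. Let $\tilde X(x)$ be the expansion of $X$ with each $u^v$ replaced by $e^{-vx}$. Fourier inversion, applied term by term, gives
$$|\langle u^tX\rangle_\Lambda|\le C_m\int_{\mathbb R}|\tilde X(x)|\,(1+|\omega|)^{-m}\,d\omega. \tag{4.5}$$

For small $x_0>0$, the function $\log[h(1-e^{-z})/(1-e^{-hz})]$ is analytic and bounded on the half-strip $\operatorname{Re}z>-2x_0$, $|\operatorname{Im}z|<2x_0$. For $|x|\le x_0$, the bracket in $\tilde X(x)$ is therefore $O(|x|)$, uniformly in $\lambda$. Also
$$|1-\lambda^he^{-hx}|\ge\tfrac12|1-e^{-hx}|\ge c|x|.$$
Hence $|\tilde X(x)|\le C|x|^{1-\rho}$ in this range.

For $|x|>x_0$ we have $|\tilde X(x)|\le C\Lambda^{a+\sigma}$, because $\operatorname{Re}x=1/\Lambda$. In this range $|\omega|\ge x_0\sqrt\Lambda/2$ once $\Lambda$ is large.

In both ranges, then, $|\tilde X(x)|\le C\Lambda^{(\rho-1)/2}(1+|\omega|)^{2a+3}$. Take $m>2a+4$ in (4.5). ∎

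## 5 Constructions with a prescribed spectrum

### 5.1 Removing an interval of discounts

Raising $\alpha$ has two opposing effects on $T_\alpha[(1-u)^\alpha\psi]$. The factor $(1-u)^\alpha$ takes a fractional difference of the coefficients, which can create negative values. The transform smooths them at a variance proportional to $\kappa$, which can remove negative values. On a sum of three exponentials, the balance between these effects can be computed exactly.

**Lemma 5.** *Fix $\sigma\in(0,1)$, $h\ge1$ and $s\ge1$. Let $0<\alpha_1<\alpha_2<1$, and let $J$ be a nonempty compact subset of $(\alpha_1,\alpha_2)\cap(0,\sigma]$. There are $c>0$ and, for all large $N$, polynomials $H^N$ with the following properties, where*
$$G^N_\alpha(u)=u^s(1-u^h)^{-\rho}H^N(u^h),\qquad\rho=\sigma-\alpha.$$

*(i) $H^N(0)=0$. The coefficients of $H^N$ are uniformly $O(N^{-1/2})$, and their absolute values sum to $1$.*

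*(ii) $(1-z)^{-\sigma}H^N(z)$ has nonnegative coefficients.*

*(iii) $T_\alpha G^N_\alpha\ge0$ for every $\alpha\in(0,\sigma]\setminus(\alpha_1,\alpha_2)$.*

*(iv) For every $\alpha\in J$ there is $\Lambda\in[N/2,2N]$ with $\langle G^N_\alpha\rangle_\Lambda\le-cN^{\rho/2}$.*

*Proof.* **The continuous model.** Choose $\alpha_1<\beta_1<\beta_2<\alpha_2$ with $J\subset(\beta_1,\beta_2)$. Set
$$\xi=\sqrt{(1-\beta_1)(1-\beta_2)\log(4/3)},\qquad b_1=b_3=1,\qquad b_2=-2(3/4)^{\beta_1\beta_2/2},$$
and define
$$P_\alpha(w)=\sum_{m=1}^3b_m(m\xi)^\alpha e^{m\xi w},$$
$$Q_\alpha(w)=\int P_\alpha(y)\,e^{-(y-w)^2/(2\kappa)}\,dy=\sqrt{2\pi\kappa}\sum_{m=1}^3b_m(m\xi)^\alpha e^{\kappa m^2\xi^2/2}e^{m\xi w}.$$

Each has the form $A_1z+A_2z^2+A_3z^3$ with $z=e^{\xi w}$, where $A_1,A_3>0>A_2$. Such a function is positive for all $z>0$ if $4A_1A_3/A_2^2>1$, and it takes negative values if this ratio is less than $1$. The ratio equals
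$$(4/3)^{\beta_1\beta_2-\alpha}\ \text{ for }P_\alpha,\qquad e^{\kappa\xi^2}(4/3)^{\beta_1\beta_2-\alpha}=(4/3)^{(\alpha-\beta_1)(\alpha-\beta_2)/(1-\alpha)}\ \text{ for }Q_\alpha. \tag{5.1}$$
So $P_\alpha>0$ for $0\le\alpha\le\delta:=\beta_1\beta_2/2$. Moreover, $Q_\alpha>0$ for $\alpha\notin[\beta_1,\beta_2]$, while $Q_\alpha$ takes negative values for $\alpha\in J$.

**Choice of windows.** Choose $M_0$ so that $P_\alpha(w)>0$ whenever $|w|\ge M_0$ and $\alpha\in[0,\sigma]$. Then choose $M>M_0$ with
$$\int_{M_0}^MP_\sigma>\int_{-M_0}^{M_0}|P_\sigma|. \tag{5.2}$$
Next choose $W$ so large that, for all $\alpha\in[\delta,\sigma]$ and both signs,
$$\int_M^{M+1}P_\alpha(\pm y)\,e^{-(y-W)^2/(2\kappa)}\,dy>\int_{-M}^M|P_\alpha(\pm y)|\,e^{-(y-W)^2/(2\kappa)}\,dy. \tag{5.3}$$
This is possible because the ratio of the two sides tends to infinity with $W$, uniformly in $\alpha$. By compactness of $J$, we may also assume that $\min_{|w|\le W}Q_\alpha(w)\le-c_0<0$ for all $\alpha\in J$. A cutoff $L>M+1$ will be chosen last.

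**Discretization.** Put $\Delta=h/\sqrt N$ and $w_j=(s+hj-N)/\sqrt N$. Let $\phi_j=P_\sigma(w_j)$ if $j\ge1$ and $w_j\le L$, and let $\phi_j=0$ otherwise. Define
$$H^N(z)=\frac{\sum_j\phi_jz^j}{\sum_j|\phi_j|}.$$
For fixed $L$, the $\phi_j$ are bounded and the denominator has exact order $\sqrt N$. This gives (i).

Let $c_j^\alpha$ be the coefficients of $(1-z)^{-\rho}\sum_j\phi_jz^j$. For $w_j\le L$,
$$c_j^\alpha=\sum_{m=1}^3b_m(m\xi)^\sigma e^{m\xi w_j}\sum_{l=0}^{j-1}\frac{(\rho)_l}{l!}\,e^{-m\xi l\Delta}.$$
The completed inner sum is $(1-e^{-m\xi\Delta})^{-\rho}$. The omitted tail is at most $e^{-\xi j\Delta}/(1-e^{-\xi\Delta})$, which tends to zero when $w_j$ stays bounded. Hence, uniformly in $\alpha\in[0,\sigma]$,
$$\max_{|w_j|\le L}|\Delta^\rho c_j^\alpha-P_\alpha(w_j)|\to0,\qquad\Delta^\rho|c_j^\alpha|\le Ce^{3\xi|w_j|}\ \text{ for all }j, \tag{5.4}$$
with $C$ independent of $L$.

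We also have, for large $N$ and all $\alpha\in[0,\sigma]$,
$$c_j^\alpha\ge0\quad\text{whenever }|w_j|\ge M. \tag{5.5}$$
For $w_j\le-M$, only nonnegative $\phi_i$ contribute. For $w_j\ge M$, recall that $(\rho)_l/l!$ is nonincreasing. The terms with $w_i\in(M_0,M]$ therefore receive at least as much weight as those with $|w_i|\le M_0$, and they outweigh them by (5.2). All other terms are nonnegative.

By (5.4) and (5.5), every $c_j^\alpha$ is nonnegative when $\alpha\le\delta$ and $N$ is large. This proves (ii), and it proves (iii) for $\alpha\le\delta$.

**Signs inside the window.** Let $\alpha\in[\delta,\sigma]$ and $\Lambda=N+w\sqrt N$ with $|w|\le W$. By (4.2), $q_\Lambda(s+hj)\le Ce^{-(3\xi+1)|w_j|}$. Together with (4.1) and (5.4), this gives
$$\limsup_{N\to\infty}\ \sup_{\alpha,w}\Big|\Delta^{1+\rho}\sum_jc_j^\alpha\,q_\Lambda(s+hj)-Q_\alpha(w)\Big|\le Ce^{-L},$$
with $C$ independent of $L$.

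Fix $L$ so that this bound is less than $c_0/2$, and less than the positive minimum of $Q_\alpha(w)$ over $|w|\le W$ and $\alpha\in[\delta,\sigma]\setminus(\alpha_1,\alpha_2)$. Dividing by $\sum_j|\phi_j|$ yields (iv). It also yields the inequality in (iii) for arguments between $r_-=r(N-W\sqrt N)$ and $r_+=r(N+W\sqrt N)$.

**Signs outside the window.** Consider $\sum_jc_j^\alpha k_\alpha(s+hj)\,r^{s+hj}$ at $r=r_+$. By (4.1), (5.3) and (5.4), for large $N$ the terms with $w_j\in(M,M+1]$ outweigh the absolute values of all terms with $|w_j|\le M$. They carry higher powers of $r$, so this remains true for every $r\ge r_+$. The other terms are nonnegative by (5.5). For $r\le r_-$, use the terms with $w_j\in[-M-1,-M)$ in the same way. This completes (iii). ∎

### 5.2 Assembling the buffet

Let $D$ satisfy the two conditions of Theorem 1, and let $\sigma\in(0,1)$ exceed all of its elements. Write $D_-=D\cap(-\infty,0]$ and $D_+=D\cap(0,1)$. Choose $a,h,s$ from the following table.

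| $D_-$ | $a$ | $h$ | $s$ |
|---|---|---|---|
| $\{0\}$ | $0$ | $1$ | irrational |
| $\mathcal A(0,d)$ | $0$ | $1$ | in $1/d+\mathbb N$ |
| $\{-a\}$, $a$ irrational | $a$ | in $a\mathbb N$, with $h>1$ | in $a\mathbb N$ |
| $\mathcal A(a,d)$, $a=a_1/a_2>0$ in lowest terms | $a$ | $2a_1$ | in $a_1/d+a_1\mathbb N$ |
| $\emptyset$ | $1$ | $2$ | irrational |

A single negative rational point is covered by the fourth row with $d=a_2$. In every row $s$ may be taken arbitrarily large. The size required below depends only on $a,h,\sigma$ and $D_+$, so $s$ is fixed before the remaining choices.

Cover $(0,\sigma]\setminus D_+$ by nonempty compact sets $J_1,J_2,\dots\subset(0,\sigma]$, each contained in an open interval that misses $D_+$ and has its endpoints in $(0,1)$. Let $H_i$ and $G_{i,\alpha}$ be supplied by Lemma 5 for $J_i$, at a scale $N_i$ to be chosen. With $\varepsilon_i=2^{-i-1}$, put
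$$H(z)=1+\sum_{i\ge1}\varepsilon_iH_i(z),\qquad\psi(u)=u^s(1-u)^a(1-u^h)^{-a-\sigma}H(u^h). \tag{5.6}$$

On $[0,1]$, the function $H$ is continuous and lies between $1/2$ and $3/2$. So $\psi$ is positive, is $O(u^s)$ near $0$, and satisfies $\psi(1-p)\sim c\,p^{-\sigma}$ as $p\to0$. A multiple of $\psi$ is therefore the profile of a probability measure $\mu$ on $(0,1)$. By (2.4), $D(\mu)\subset(-\infty,\sigma]$.

The behavior of $\psi$ near $1$ also gives
$$\mathbb EK_n=\gamma\int\frac{1-(1-p)^n}{p}\,\mu(dp)\sim c'\gamma n^\sigma.$$
Since $K_n$ has independent Poisson increments, $K_n/\mathbb EK_n\to1$ almost surely. It remains to show that $D(\mu)=D$.

**The nonpositive discounts.** By Lemma 5(ii), $\psi(u)=u^s(1-u)^aA(u^h)$, where $A$ is a power series with nonnegative coefficients and $A(0)=1$. If $a>0$, then $h>1$, so the coefficient of $u^{s+1}$ in $(1-u)^{-b}\psi$ is $b-a$. The threshold of $\psi$ is therefore $a$ in every row.

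The group $\mathbb G$ is $d^{-1}\mathbb Z$ in the second and fourth rows, and it contains an irrational number in the others. In the third and fourth rows $s,h\in a\mathbb N$, so $-a\in D(\mu)$. In the fifth row $s\notin a\mathbb N$, so $-a\notin D(\mu)$. Now (3.1) gives $D(\mu)\cap(-\infty,0]=D_-$.

**The positive discounts that are kept.** For $0<\alpha\le\sigma$, the function $(1-u)^\alpha\psi$ is a positive multiple of
$$F_\alpha(u)=R(u)^{a+\alpha}\,u^s(1-u^h)^{-\rho}H(u^h).$$
Let $\alpha\in D_+$. If $0\in D$, then $R\equiv1$, and $T_\alpha F_\alpha\ge0$ follows from Lemma 5(iii).

If $0\notin D$, then $D_+$ is a compact subset of $(0,\sigma)$. Every positive number can be written as $\lambda r(\Lambda)$, where either $\lambda=1$ and $\Lambda\ge s$, or $\lambda<1$ and $\Lambda=s$. The value $T_\alpha F_\alpha(\lambda r(\Lambda))$ is a positive multiple of
$$R(\lambda)^{a+\alpha}\big\langle u^s(1-\lambda^hu^h)^{-\rho}H(\lambda^hu^h)\big\rangle_\Lambda+\big\langle u^sX(u)H(\lambda^hu^h)\big\rangle_\Lambda, \tag{5.7}$$
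with $X$ as in Lemma 4.

The absolute values of the coefficients of $H$ sum to at most $3/2$. So the second term has absolute value at most $C\Lambda^{(\rho-1)/2}$, where $C$ depends on neither $s$ nor the $N_i$.

In the first term, $R(\lambda)\ge1$, and each $H_i$ contributes a nonnegative amount by Lemma 5(iii). The constant term of $H$ contributes at least $c\Lambda^{\rho-1/2}$ when $\lambda=1$, by (4.4). When $\Lambda=s$, it contributes at least $q_s(s)=1$.

On $D_+$, the exponent $\rho$ is bounded away from $0$ and $1$. So the first term of (5.7) dominates in both cases once $s$ is large. By Lemma 3, $D_+\subset D(\mu)$, whatever the scales $N_i$.

**The positive discounts that are removed.** We choose the $N_i$ recursively. For $\alpha\in J_i$, take $\Lambda\in[N_i/2,2N_i]$ from Lemma 5(iv), and use (5.7) with $\lambda=1$. Apply Lemma 4 on $J_i$, and apply (4.3) to the polynomial $1+\sum_{k<i}\varepsilon_kH_k$. This gives
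$$\langle F_\alpha\rangle_\Lambda\le-c_i\varepsilon_iN_i^{\rho/2}+C_iN_i^{\rho-1/2}+C_iN_i^{(\rho-1)/2}+\sum_{k>i}\varepsilon_k|\langle G_{k,\alpha}\rangle_\Lambda|, \tag{5.8}$$
where $c_i,C_i>0$ do not depend on $N_i,N_{i+1},\dots$.

Since $0\le\rho\le\sigma<1$, we can take $N_i$ so large that the first three terms sum to at most $-\eta_i:=-c_i\varepsilon_i/2$ throughout $J_i$.

By Lemma 5(i), the coefficient of $u^{s+hj}$ in $G_{k,\alpha}$ is $O(jN_k^{-1/2})$. Also, $\sum_jj\,q_\Lambda(s+hj)$ is bounded over $\alpha\in J_i$ and $\Lambda\in[N_i/2,2N_i]$. When choosing $N_k$, we may therefore also require that $|\langle G_{k,\alpha}\rangle_\Lambda|\le\eta_i$ on this set, for each of the finitely many $i<k$.

Then (5.8) is at most $-\eta_i/2$. By Lemma 3, no element of $J_i$ lies in $D(\mu)$. Hence $D(\mu)=D$, and Theorem 1 is proved.

## 6 Conclusion

The law of a Gibbs-type IBP determines its discount only up to the sets described in Theorem 1. The ambiguity already arises for the standard models: the normalized inverse Gaussian buffet, for example, has spectrum $[1/3,1/2]$. Under the moment condition of Theorem 2(d), the discount is the top of the spectrum and the parameterization is one-to-one. Without it, a buffet can have a single admissible discount, even a negative one, and any larger growth exponent in $(0,1)$.

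The results also apply to species sampling. The expected number of blocks among $n$ observations is $\sum_{j=0}^{n-1}\int(1-p)^j\mu(dp)$, and this sequence determines $\mu$. Theorems 1 and 2 therefore describe which Gibbs-type priors without dust have the same expected number of species at every sample size.
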